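# The exact cost of deleting a few dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best map of $n$ points of $\mathbb R^d$ into $\mathbb R^{d-1}$ has worst-case distortion $1+(2+o(1))\ln(n/d)/d$, whenever $n/d\to\infty$ and $\ln n=o(d)$. In this note we prove this formula and show that it is unchanged when any $o(\ln(n/d))$ dimensions are deleted. The lower bound holds for arbitrary maps, and the upper bound is attained by an orthogonal projection that can be found in randomized polynomial time.

## 1 Introduction

Johnson and Lindenstrauss [12] showed that $n$ points in Euclidean space can be mapped into $O(\log n/\epsilon^2)$ dimensions with distortion $1+\epsilon$. The optimal dimension is now known up to a constant factor. The lower bounds are due to Larsen and Nelson [13] and Alon and Klartag [1], and the matching upper bound to Jain [11]. For random linear maps chosen without looking at the points, the leading constant is also known [3].

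The tail bound in the proof of Dasgupta and Gupta [5, Lemma 2.2] holds for every target dimension $k<d$, and its first form improves as $k$ approaches $d$. This suggests a question at the other end of the range: what does it cost to delete just one dimension? Results that fix $k$ up to a constant factor cannot answer it. For $k=d-1$, the tail bound gives distortion $1+O(\ln n/d)$ when $\ln n\le d$, and the trace argument of Welch [19] gives $1+\Omega(1/d)$ for the simplex. The topological lower bounds of Matoušek [14] concern fixed $d$. We know of no earlier bounds that close this gap. We close it, with the exact leading constant, when $n/d\to\infty$ and $\ln n=o(d)$.

The upper bound needs a direction nearly orthogonal to all the differences of the points. Spencer [17] and Gluskin [8] showed that for any $N\ge 2d$ unit vectors there is a direction whose squared inner products with them are all $O(\ln(N/d)/d)$. With $N=\binom n2$ this is still of order $\ln n/d$. We show that the differences of $n$ points behave as if there were only about $n^2/d$ of them. The proof uses multiscale nets as in [9], the relaxation step of Motzkin and Schoenberg [16], and Maurey's method of counting short sums (see [4]). Its termination argument is in the spirit of Moser and Tardos [15]. The lower bound uses the Borsuk-Ulam theorem, a standard tool for maps that lose a dimension (see [7] for additive distortion). Combining it with a variance identity gives the sharp constant.

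## 2 The cost of deleting dimensions

The *distortion* of an injective map $f$ on a finite set $V\subset\mathbb R^d$ is the ratio of the largest to the smallest value of $\|f(x)-f(y)\|/\|x-y\|$ over distinct $x,y\in V$. Let $D(n,d,k)$ be the supremum, over all sets of at most $n$ points in $\mathbb R^d$, of the least distortion of a map into $\mathbb R^k$. Throughout,
$$L=\ln(n/d).$$
The letters $c,C$ and the $O$-notation stand for positive absolute constants. Running times count operations on real numbers.

**Theorem 2.1** *There is a constant $c_0>0$ such that, if $1\le m\le L\le c_0d$, then*
$$D(n,d,d-m)=1+\frac{2L}{d}+O(\Delta),\qquad\text{where}\quad \Delta=\frac md\ln\frac{eL}{m}+\Big(\frac Ld\Big)^{3/2}. \tag{1}$$
*For every point set, an orthogonal projection meeting the upper bound can be found in randomized polynomial time.*

If $m=o(L)$ and $L=o(d)$, then $\Delta=o(L/d)$ and the distortion is $1+(2+o(1))L/d$. Equivalently, it is $(n/d)^{(2+o(1))/d}$, with the same exponent $2$ as in the bounds $n^{2/k}$ for low dimensions [5, 14]. For $m=1$ and $1\le L\le d^{1/3}$, with $d$ large, the theorem gives the finer estimate
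$$D(n,d,d-1)=1+\frac{2L+O(\ln eL)}{d}.$$
In particular, one dimension can be deleted from $O(d)$ points at distortion $1+O(1/d)$.

Call the unit vectors $(x-y)/\|x-y\|$, for distinct $x,y\in V$, the *secants* of $V$. Projecting along a subspace $U$ shortens a secant $u$ to length $\sqrt{1-\|P_Uu\|^2}$, where $P_U$ is the orthogonal projection onto $U$. So the upper bound asks for a subspace on which all secants have small projections. For the lower bound, we take unit vectors whose convex hull contains a large ball, and show that on such a set no map does appreciably better.

**Lemma 2.2** *Let $d\ge2$.*

*2.2a. Let $1\le m\le L\le cd$. For any set of at most $n$ points in $\mathbb R^d$, one can find in randomized polynomial time an $m$-dimensional subspace $U$ such that every secant $u$ satisfies*
$$\|P_Uu\|^2\le \frac{4L}{d}+O(\Delta).$$

*2.2b. If $\lambda>0$ and $n\ge Cd\,e^\lambda(1+\lambda)^{3/2}$, then*
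$$D(n,d,d-1)^2\ge 2e^{2\lambda/(d-1)}-1.$$

The proofs are in Section 4.

**Proof:** (Theorem 2.1)
The function $m\ln(eL/m)$ increases on $[1,L]$, so
$$\ln(eL)\le m\ln(eL/m)\le L. \tag{2}$$
In particular $\Delta=O(L/d)$. We also have $(L/d)^2\le\Delta$.

Take $U$ from Lemma 2.2a, and let $\kappa$ be the largest value of $\|P_Uu\|$ on a secant. If $c_0$ is small, then $\kappa^2\le1/2$. The projection onto $U^\perp$ has distortion at most
$$(1-\kappa^2)^{-1/2}\le1+\kappa^2/2+\kappa^4\le 1+2L/d+O(\Delta).$$

For the lower bound it is enough to consider maps into $\mathbb R^{d-1}$. Put $\lambda=L-\frac32\ln(1+L)-\ln C$, with $C\ge1$ from Lemma 2.2b. By (2), $\lambda/d=L/d-O(\Delta)$. If $\lambda\le0$, the trivial bound $D\ge1$ suffices. Otherwise the lemma applies and gives
$$D(n,d,d-1)\ge\sqrt{1+4\lambda/d}\ge1+2\lambda/d-2(\lambda/d)^2\ge1+2L/d-O(\Delta).\qquad∎$$

## 3 An Application: Many dimensions for the price of one

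Theorem 2.1 says that the second deleted dimension is almost free, and so are many after it. We now find where this stops. We need one more lower bound, also proved in Section 4.

**Lemma 3.1** *If $1\le r\le m<d$ are integers and $n\ge Cd\,5^r$, then $D(n,d,d-m)^2\ge1+c\sqrt{mr}/d$.*

Suppose that $C\le L\le cd$ and $1\le m\le d/2$. For $m\le L$ use Lemma 2.2b, and for $m>L$ use Lemma 3.1 with $r=\lfloor L/2\rfloor$. Together they give
$$D(n,d,d-m)-1\ \ge\ c\,\frac{L+\sqrt{mL}}{d}. \tag{3}$$

Now let $L\to\infty$ and $L=o(d)$, and consider the ratio
$$\frac{D(n,d,d-m)-1}{D(n,d,d-1)-1}.$$

- If $m=o(L)$, it tends to $1$, by Theorem 2.1.
- If $m=O(L)$, it stays bounded, by Theorem 2.1 with $n$ increased to $\max\{n,\lceil de^m\rceil\}$.
- If $m/L\to\infty$, it tends to infinity, by (3) and monotonicity in $m$.

So the number of dimensions that can be deleted for a bounded multiple of the price of one has order $\ln(n/d)$.

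When $n\ge d^2$, a random projection matches (3) up to a constant. Put $k=d-m$. By [5, Lemma 2.2], the squared length of a unit vector projected onto a random $k$-dimensional subspace falls below $e^\sigma k/d$ (for $\sigma<0$), or exceeds it (for $0<\sigma<\ln(d/k)$), with probability at most $e^{-\varphi(\sigma)}$, where
$$\varphi(\sigma)=-\frac{k\sigma}2-\frac m2\ln\frac{d-ke^\sigma}{m}.$$
For larger $\sigma$ the upper tail has probability zero. We have $\varphi(0)=0$ and
$$|\varphi'(\sigma)|=\frac{kd\,|e^\sigma-1|}{2(d-ke^\sigma)}\ge\frac k2\cdot\frac{|\sigma|}{m/d+|\sigma|},$$
where for $\sigma<0$ we used $1-e^{\sigma}\ge|\sigma|/(1+|\sigma|)$. Hence $\varphi(\sigma)\ge k\sigma^2/(4(m/d+|\sigma|))$. Taking $|\sigma|$ equal to the right side of (4) makes both tails at most $1/n^2$, and the union bound gives
$$\ln D(n,d,k)\le\sqrt{\frac{8m\ln n}{kd}}+\frac{8\ln n}{k}. \tag{4}$$
For $n\ge d^2$ we have $\ln n\le2L$, so (4) matches (3).

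We have not determined the leading constant when $m$ is of order $L$ or larger, or when $n$ is exponential in $d$. Nor do we show that (3) is attained when $m/L\to\infty$ and $n=d^{1+o(1)}$.

## 4 Proofs of the lemmas

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

Normalizing the differences $x-y$ destroys the fact that they have only $n$ endpoints. We begin by recovering this structure at a small cost.

**Lemma 4.1** *Let $V$ be a set of at most $n$ points, and let $0<\eta\le1/8$. One can find in polynomial time a set $Z$ of at most $8n/\eta^2$ vectors, and a set $W\subset Z-Z$ of at most $n^2$ vectors of length at most $1$, with the following property. For every linear map $T$ and every secant $u$,*
$$\|Tu\|\le(1+20\eta)\max_{w\in W}\|Tw\|.$$

**Proof:**
Order $V$ so that each point is a farthest one from the set of its predecessors, and let $\rho(x)$ be this distance. The first point is arbitrary and has $\rho=\infty$. Then $\rho$ is nonincreasing. For $R>0$, the points of $N_R=\{x:\rho(x)>R\}$ are more than $R$ apart, and every point of $V$ lies within $R$ of $N_R$.

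Call a pair of distinct points $p,q$ an *edge* if $\min\{\rho(p),\rho(q)\}\ge\eta\|p-q\|$. Its *scale* $\ell$ is the least integer power of $1+\eta$ that is at least $\|p-q\|$. For each edge, put $p/\ell$ and $q/\ell$ into $Z$, and put $(p-q)/\ell$ into $W$.

To bound $|Z|$, call $x$ *active* at scale $\ell$ if $\eta\ell/2\le\rho(x)\le2\ell$. Each point is active at no more than
$$1+\frac{\ln(4/\eta)}{\ln(1+\eta)}\le \frac4{\eta^2}$$
scales. Consider an edge of scale $\ell$, with $q$ later than $p$. Then $\eta\ell/2\le\rho(q)\le\|p-q\|\le\ell$, so $q$ is active. The point $p$ is either active or in $N_{2\ell}$, and at most one point of $N_{2\ell}$ lies within $\ell$ of $q$. So at each scale there are at most twice as many endpoints as active points. This gives $|Z|\le8n/\eta^2$.

Let $\Lambda_0=\max_{w\in W}\|Tw\|$. Let $\Lambda$ be the maximum of $\|Tu\|$ over the secants, attained by a pair $x,y$ at distance $R$. Choose $p,q\in N_{2\eta R}$ within $2\eta R$ of $x,y$ respectively. Then $0<\|p-q\|\le(1+4\eta)R\le2R$, so $p,q$ is an edge. The triangle inequality gives
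$$\Lambda R\le 4\eta R\Lambda+(1+\eta)(1+4\eta)R\Lambda_0 .$$
Finally, $(1+\eta)(1+4\eta)/(1-4\eta)\le1+20\eta$ for $\eta\le1/8$. ∎

**Proof of Lemma 2.2a:**

We start from a Gaussian matrix and correct it, one violated constraint at a time. The total correction depends only on the endpoints used, and not on how they were paired. So there are few possible totals, and this forces the process to stop early.

Take $Z,W$ from Lemma 4.1 with $\eta=1/(8L)$, so that $|Z|\le512L^2n$. Let $\Theta$ consist of the normalized nonzero points of $L^{-1/2}\mathbb Z^m$ that have length at most $3/2$. Every unit vector of $\mathbb R^m$ lies within $\frac12\sqrt{m/L}$ of the lattice, and hence within $\sqrt{m/L}$ of $\Theta$. Thus
$$\max_{\theta\in\Theta}\langle\theta,y\rangle\ge\Big(1-\frac m{2L}\Big)\|y\|\qquad\text{for all }y\in\mathbb R^m. \tag{5}$$
The lattice cells centered at these points lie in the ball of radius $2$, so comparing volumes gives $|\Theta|\le(9\sqrt{L/m})^m\le9^L$.

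Let $K\ge1$ be a constant to be fixed below, and set
$$s=\Big\lceil\frac d{KL^3}\Big\rceil,\qquad M=|Z|\,|\Theta|,\qquad H=2s\ln\Big(e\Big(1+\frac Ms\Big)\Big),\qquad a=\sqrt{2H+4},\qquad b=\frac a{\sqrt s}.$$

Let $G$ be an $m\times d$ matrix of independent $N(0,1)$ entries, and start with $G'=G$. While some $\theta\in\Theta$ and $w\in W$ have $\langle\theta,G'w\rangle>b$, replace $G'$ by $G'-b\,\theta w^T$. Give up after $s$ steps.

Let $\mathcal Y$ be the set of all sums of at most $s$ matrices $b\,\theta w^T$. Writing each $w$ as $z-z'$ with $z,z'\in Z$, such a sum equals
$$b\sum_i\theta_iz_i^T-b\sum_i\theta_i(z_i')^T .$$
Each of these two sums is determined by a multiset of at most $s$ elements of $\Theta\times Z$. Therefore
$$|\mathcal Y|\le\binom{M+s}{s}^2\le e^H .$$
Note that $\mathcal Y$ does not depend on $G$. By the Gaussian tail bound, except with probability $e^He^{-a^2/2}=e^{-2}$,
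$$\langle G,Y\rangle\le a\|Y\|_F\qquad\text{for all }Y\in\mathcal Y. \tag{6}$$
The $m$-th singular value of $G$ is less than $\sqrt d-\sqrt m-t$ with probability at most $e^{-t^2/2}$ [6, Theorem II.13]. So, except with probability $e^{-2}$, it is at least $\sqrt d-\sqrt m-2$. Assume that both events hold, which happens with probability more than $0.7$.

Since $\|\theta w^T\|_F\le1$, each step decreases $\|G'\|_F^2$ by more than $2b^2-b^2=b^2$. After $j$ steps, with $1\le j\le s$, we have $G'=G-Y$ for some $Y\in\mathcal Y$. Then (6) gives
$$jb^2<\|G\|_F^2-\|G-Y\|_F^2=2\langle G,Y\rangle-\|Y\|_F^2\le2a\|Y\|_F-\|Y\|_F^2\le a^2=sb^2 .$$
Hence $j<s$ and $\|Y\|_F<2a$. So the process stops by itself, and the final matrix $G'$ has $m$-th singular value at least $\sqrt d-\sqrt m-2-2a$. We check below that this is positive.

Let $U$ be the row space of $G'$. Then $\|G'u\|\ge(\sqrt d-\sqrt m-2-2a)\|P_Uu\|$. Combining the stopping condition with (5) and Lemma 4.1, every secant $u$ satisfies
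$$\|P_Uu\|\le\frac{(1+20\eta)\,b}{\big(1-\frac m{2L}\big)\big(\sqrt d-\sqrt m-2-2a\big)}. \tag{7}$$

It remains to estimate the parameters. Put $h=m\ln(eL/m)$. We have $M/s\le512KL^5e^L(9\sqrt{L/m})^m$, so by (2),
$$b^2=4\ln\Big(e\Big(1+\frac Ms\Big)\Big)+\frac4s\le4L+(C_1+4\ln K)\,h\le C_2L .$$
Here $C_1$ is absolute and $C_2=4+C_1+4\ln K$. Fix $K$ so large that $C_2/K\le1/100$. Then $a^2=sb^2\le d/(100L^2)+C_2L$, and so
$$\frac{\sqrt m+2+2a}{\sqrt d}\le\frac1{5L}+C\sqrt{\frac Ld}\le\frac12 ,$$
provided $L/d$ is below a small constant. Substituting into (7) gives
$$\|P_Uu\|^2\le\frac{4L+O(h)}d\Big(1+O\Big(\frac mL+\sqrt{\frac Ld}\Big)\Big)=\frac{4L}d+O(\Delta).$$

There are at most $s\le d$ steps, and each examines at most $9^Ln^2\le n^5$ pairs $(\theta,w)$. The final inequality can be checked directly, so we repeat until it holds. ∎

**Proof of Lemma 2.2b:**

Define $\rho\in(0,1)$ by $(1-\rho^2)^{(d-1)/2}=e^{-\lambda}$. We first find $n$ unit vectors whose convex hull contains the ball of radius $\rho$ about the origin.

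One coordinate of a random unit vector has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\ge c\sqrt{d-1}$. Substitute $u=-\frac{d-1}2\ln(1-t^2)$, and note that $t^2\le2u/(d-1)$. The cap $\{x:x_1\ge\rho\}$ then has measure
$$p=\frac{c_d}{d-1}\int_\lambda^\infty\frac{e^{-u}}{t}\,du\ \ge\ c\int_\lambda^\infty\frac{e^{-u}}{\sqrt{2u}}\,du\ \ge\ \frac{c'e^{-\lambda}}{\sqrt{1+\lambda}} .$$
By the $\epsilon$-net theorem for halfspaces [10, 2], some set $V$ of $O((d/p)\ln(2/p))$ unit vectors meets every closed cap of measure at least $p$. Our hypothesis gives $|V|\le n$. The support function of $V$ is everywhere at least $\rho$, so its convex hull contains the ball.

Triangulate the convex hull using only points of $V$ as vertices. Barycentric coordinates assign to each $v$ with $\|v\|=\rho$ a probability measure $\mu_v$ on $V$, which has mean $v$ and depends continuously on $v$.

Let $f:V\to\mathbb R^{d-1}$ have distortion $D$, scaled so that
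$$\|x-y\|\le\|f(x)-f(y)\|\le D\|x-y\|. \tag{8}$$
The map $v\mapsto\int f\,d\mu_v$ is continuous from a sphere in $\mathbb R^d$ to $\mathbb R^{d-1}$. By the Borsuk-Ulam theorem, it takes the same value at some $v$ and $-v$. Draw $x,x'$ from $\mu_v$ and $y,y'$ from $\mu_{-v}$, all independently. Since $\mathrm Ef(x)=\mathrm Ef(y)$,
$$\mathrm E\|f(x)-f(y)\|^2=\tfrac12\mathrm E\|f(x)-f(x')\|^2+\tfrac12\mathrm E\|f(y)-f(y')\|^2 .$$
All these points are unit vectors, so
$$\mathrm E\|x-y\|^2=2+2\rho^2,\qquad \mathrm E\|x-x'\|^2=\mathrm E\|y-y'\|^2=2-2\rho^2 .$$
By (8), $2+2\rho^2\le D^2(2-2\rho^2)$. That is,
$$D^2\ge\frac{1+\rho^2}{1-\rho^2}=2e^{2\lambda/(d-1)}-1.\qquad∎$$

**Proof of Lemma 3.1:**

The point set is a union of nets in random subspaces of dimension at most $r$. We show that a map of small distortion is nearly linear on each subspace, and then apply a block form of Welch's trace argument [19].

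We claim that for $N=C_3d$, with $C_3\ge3$ a large integer constant, there are matrices $X_1,\dots,X_N\in\{\pm1\}^{d\times r}$ such that
$$S:=\frac1N\sum_iX_iX_i^T\succeq\frac r2I,\qquad\quad \frac1N\sum_i\|Q^TX_i\|^2\le384\,r\|Q\|^2\quad\text{for all }Q\in\mathbb R^{d\times r}. \tag{9}$$

Choose all the signs independently. An $Nr\times d$ matrix of random signs has least singular value at least $\sqrt{Nr}-C\sqrt d$ with probability at least $3/4$ [18, Theorem 4.6.1]. This gives the first property.

For the second, fix $Q$ with $\|Q\|\le1$. The norm $\|Q^TX_i\|$ is at most twice the maximum of $u^TQ^TX_iv$ over $u,v$ in a $\frac14$-net of $S^{r-1}$ of size at most $9^r$. Each of these variables $\xi$ is a sum of random signs with variance at most $1$, so $\mathrm Ee^{\xi^2/4}\le\sqrt2$. Hence
$$\mathrm E\exp(\|Q^TX_i\|^2/16)\le81^r\sqrt2\le e^{5r}.$$
By Markov's inequality, the average in (9) exceeds $96r$ with probability at most $e^{-rN}$. The square root of this average is a seminorm in $Q$. A union bound over a $\frac12$-net of the operator norm ball, of size at most $5^{dr}$, gives the second property except with probability $5^{dr}e^{-rN}\le1/4$. This proves the claim.

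Let $V$ consist of $0$ and, for each $i$, a $\frac12$-net of the unit sphere of the range of $X_i$. Then $|V|\le1+N5^r\le n$. Let $f:V\to\mathbb R^{d-m}$ satisfy (8) and $f(0)=0$, and put $\epsilon=D^2-1$. By polarization,
$$|\langle f(v),f(v')\rangle-\langle v,v'\rangle|\le2\epsilon\qquad\text{for all }v,v'\in V .$$

Each vector $X_ig$, with $g\in\mathbb R^r$, is a combination $\sum_v\alpha_vv$ of net points with $\sum_v|\alpha_v|\le2\|X_ig\|$. Choose the coefficients measurably in $g$, and make them odd in $g$ by symmetrizing. Put $F_i(g)=\sum_v\alpha_vf(v)$ and $\gamma=8\epsilon$. Then
$$|\langle F_i(g),F_j(g')\rangle-\langle X_ig,X_jg'\rangle|\le\gamma\|X_ig\|\,\|X_jg'\| .$$
For a standard Gaussian $g$ we have $\mathrm E\|X_ig\|^2=dr$. So for any joint distribution of two standard Gaussians $g,g'$,
$$\big|\mathrm E\langle F_i(g),F_j(g')\rangle-\mathrm E\langle X_ig,X_jg'\rangle\big|\le\gamma dr. \tag{10}$$

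Write $F_i(g)=A_ig+\delta_i(g)$, where $A_ig$ is the linear part of the Hermite expansion. Since $F_i$ is odd, $\delta_i$ has only terms of degree at least $3$. Put $\alpha=\mathrm E\|A_ig\|^2$ and $\beta=\mathrm E\|\delta_i(g)\|^2$. Apply (10) with $j=i$, first with $g'=g$ and then with $g,g'$ jointly Gaussian of correlation $1/2$. This gives
$$\alpha+\beta\le(1+\gamma)dr,\qquad \frac\alpha2+\frac\beta8\ge\Big(\frac12-\gamma\Big)dr ,$$
and hence $\beta\le4\gamma dr$.

Now apply (10) with $g'=Rg$, for an orthogonal matrix $R$. The cross terms between a linear part and a $\delta$ have mean zero, and $|\mathrm E\langle\delta_i(g),\delta_j(Rg)\rangle|\le4\gamma dr$. So $|\operatorname{tr}((X_i^TX_j-A_i^TA_j)R)|\le5\gamma dr$. Every contraction is an average of orthogonal matrices. Therefore, for every $r\times r$ matrix $T$,
$$|\langle T,X_i^TX_j-A_i^TA_j\rangle|\le5\gamma dr\,\|T\|. \tag{11}$$

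The matrix $B=\frac1N\sum_iA_iX_i^T$ has only $d-m$ rows. Let $P$ be the orthogonal projection onto an $m$-dimensional subspace of its kernel, and let $T_{ij}=X_i^TPX_j$. Then
$$\frac1{N^2}\sum_{i,j}\langle T_{ij},X_i^TX_j-A_i^TA_j\rangle=\operatorname{tr}(PS^2)-\operatorname{tr}(PB^TB)\ge\frac{mr^2}4. \tag{12}$$

Split $P$ into at most $2m/r$ projections of rank at most $r$. Applying (9) to each gives $\frac1N\sum_j\|PX_j\|^2\le768\,m$. Applying (9) again with $Q=PX_j$ gives $\frac1{N^2}\sum_{i,j}\|T_{ij}\|^2\le Cmr$. So by (11) and the Cauchy-Schwarz inequality, the left side of (12) is at most $C\gamma dr\sqrt{mr}$. It follows that $\epsilon\ge c\sqrt{mr}/d$. ∎
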